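# Induction for Number Restrictions with Inverse Roles: Incompleteness, and Complete Systems Based on Residual Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that Kozen's axiomatization of fixpoints is incomplete for the description logic μALCQI, the μ-calculus with counting and converse. It stays incomplete after adding any set of valid axioms whose numbers are bounded. Segerberg's axioms are likewise incomplete for dynamic logic with counting and converse. We then give two complete finitary systems for μALCQI. One adds a single rule with fresh concept names. The other keeps Kozen's rules and extends the language by residual counting, which ignores the edge just traversed, and by edge reversal. No addition is needed when the only number restrictions are unqualified functional ones. All results concern arbitrary, possibly infinite, interpretations over finitely many role names, without role axioms.

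## 1 Introduction

Number restrictions, inverse roles and recursion are central constructors of expressive description logics. The logic μALCQI, also called the full graded μ-calculus, has all three. It contains propositional dynamic logic (PDL) with converse and counting, and its satisfiability problem is ExpTime-complete [4, 5]. The automata behind this bound do not say which principles suffice to derive the valid concepts.

The expected answer is induction. Kozen [14] proposed to add an unfolding axiom and Park's induction rule to the underlying modal logic, and Walukiewicz [18] proved this complete for the μ-calculus. Enqvist, Seifan and Venema [9] proved it complete with counting but without converse. A recent preprint [20] treats nominals. With converse but without counting, induction is complete for PDL [16] and for certain flat fixpoint logics [8]. The two-way μ-calculus also has infinitary and cyclic proof systems [1, 2] and Craig interpolation [13]. We know of no earlier complete axiomatization of μALCQI.

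Our starting point is a device in Nguyen's tableau procedure for SHIQ [15], which extends global state caching (see [11]) to number restrictions. To cache a state independently of its predecessor, Nguyen replaces each number restriction by a residual one, written with ⪰ or ⪯, that no longer counts the predecessor. These expressions serve there as bookkeeping and are given no semantics.

We give them a semantics and show that they supply induction invariants which the usual language lacks. Without them, induction cannot prove that a path has at most two ends. With them, it proves every valid concept. From this we derive a complete system in the original language, and we locate the point at which plain induction fails: it is complete with ≤1 R.⊤, and incomplete once ≤2 R.⊤ or ≤1 R.C is added. We also show that μALCQI lacks Craig interpolation, and that residual counting gives its least extension that has interpolation and is invariant under unravelling.

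The completeness proofs rest on [9] and on the equivalence of monadic second-order logic (MSO) and the graded μ-calculus on trees [12, 19]. Passing to a provably equivalent normal form is the strategy of [18]. Coverings of graphs were studied in connection with MSO in [7]. Rules with fresh letters go back to Gabbay [10], and orienting a tree by depths modulo 3 is folklore. The minimality argument follows a pattern of ten Cate [6].

Section 2 fixes notation and lists the known results we use. Section 3 presents the systems, examples and theorems. Section 4 contains the proofs, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Notation and Semantics of μALCQI

Fix a finite nonempty set of role names, and countably many concept names and variables. A *role* R is a role name r or its inverse r⁻, with (r⁻)⁻ = r. Concepts are given by

$$C,D ::= \top \mid A \mid X \mid \neg C \mid C\sqcap D \mid {\geq}n\,R.C \mid \mu X.C ,$$

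where n ≥ 1 and X is positive in the body of μX.C. The symbols ⊔, →, ↔, ∃, ∀, ≤n and ν are the usual abbreviations, and ≥0 R.C is ⊤. A concept is *closed* if it has no free variables. The sublanguage μALCFI allows only the restrictions ∃R.C and ≥2 R.⊤.

In an interpretation I with domain Δ, variables denote subsets of Δ. The concept ≥n R.C holds at the elements with at least n R-neighbours in C, and μ denotes the least fixpoint. A concept is *valid* if it holds everywhere, in every interpretation and under every valuation.

An *R-link* from x to y is a triple ⟨x,R,y⟩ with (x,y) ∈ Rᴵ. We use the abbreviations

$$\#_{n}C=\bigsqcup_{\sum_R n_R=n}\ \mathop{\sqcap}_R\ {\geq}n_R\,R.C,\qquad \forall^*C=\nu X.(C\sqcap\neg\#_1\neg X).$$

The first says that at least n links lead from the current element into C. The second says that C holds throughout the connected component.

### 2.2 Kozen's System and Its Algebras

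For each language L in this paper, the system K(L) consists of:

- all substitution instances of valid fixpoint-free L-concepts;
- the axioms C[μX.C/X] → μX.C;
- modus ponens;
- monotonicity: from C → D infer ♡C → ♡D, for each primitive modality ♡;
- Park's rule: from C[D/X] → D infer μX.C → D.

It is sound. We call a system *complete* if it derives every valid closed concept.

An *L-algebra* is a Boolean algebra with an element for each concept name or constant and a monotone operation for each modality, in which every valid fixpoint-free concept always evaluates to 1. The value ‖μX.C‖ is the least *prefixed point* of the operation defined by C, that is, the least b with ‖C‖ ≤ b when X is assigned b. A concept *has values* if these points exist for all its subconcepts under all valuations. Such a concept is monotone in its positive variables.

Concepts modulo provable equivalence form the *Lindenbaum algebra* of K(L). It is an L-algebra in which all concepts have values, and the value of a closed concept is its own class.

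We use two standard tools [3]. The first is Bekić's principle. If all concepts have values, then a finite system of concepts C₁,…,Cₖ, positive in X₁,…,Xₖ, has a least simultaneous prefixed point. This point is given by a tuple of concepts that preserves the polarities of the other variables. The second is the following lemma.

**Lemma 2.1.** *Let c: 𝒜 → ℬ and d: ℬ → 𝒜 be maps between partial orders with c(a) ≤ b iff a ≤ d(b). Let f and Φ be monotone operations on 𝒜 and ℬ with Φ∘c = c∘f. If a₀ is the least prefixed point of f, then c(a₀) is the least prefixed point of Φ.*

*Proof.* The map c is monotone, so c(a₀) is prefixed. If Φ(b) ≤ b, then c(f(d(b))) = Φ(c(d(b))) ≤ Φ(b) ≤ b. Hence f(d(b)) ≤ d(b), so a₀ ≤ d(b) and c(a₀) ≤ b. □

### 2.3 The Graded μ-Calculus on Trees

*Tree formulas* are built from letters by Boolean connectives, μ, and modalities ⪰n, read "at least n children satisfy". Trees are rooted and unordered, and their nodes carry sets of letters.

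**Fact 2.2** ([9]). *Every valid tree formula is derivable in Kozen's system over graded modal logic.*

**Fact 2.3** ([12, 19]). *For every MSO sentence about trees there is a tree formula with the same letters that holds at the root of exactly the trees satisfying the sentence.*

**Fact 2.4.** *Every tree formula α belongs to a finite set Γ(α) with the following property. Each γ ∈ Γ(α) is equivalent to a Boolean combination of letters and formulas ⪰n γ′ with γ′ ∈ Γ(α), in which only free letters of γ occur free.*

For Fact 2.4, replace α by an equivalent guarded formula, take its Fischer–Ladner closure, and unfold the outermost fixpoints [14, 18].

## 3 Axiomatizing Counting with Inverse Roles

### 3.1 States and Residual Restrictions

A *state* of an interpretation is a link or a triple ⟨x,ε,x⟩, where ε = ε⁻ is a new symbol that is not a role. For a state s = ⟨x,R,y⟩ we define:

- its *tail* x and its *head* y;
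- its *reverse* s̄ = ⟨y,R⁻,x⟩;
- its *successors*, which are the links from y other than s̄.

Thus a state records the current element y and how it was entered.

The *residual calculus* μRes has the concepts

$$C,D ::= \top \mid A \mid [R] \mid X \mid \neg C \mid C\sqcap D \mid {\succeq}n\,C \mid {\uparrow}C \mid \mu X.C ,$$

where R is a role or ε. Concepts and variables denote sets of states:

- A holds at s if the head of s is in Aᴵ;
- [R] holds at s if the middle component of s is R;
- ⪰n C holds at s if at least n successors of s satisfy C;
- ↑C holds at s if s̄ satisfies C.

Put ⪰0 C = ⊤, □C = ¬⪰1 ¬C and □\*C = νY.(C ⊓ □Y).

The residual restriction ⪰n R.C of [15] now means ⪰n([R] ⊓ C). The ordinary restriction becomes an abbreviation:

$${\geq}n\,R.C\ =\ {\succeq}n\,R.C\ \sqcup\ \big({\uparrow}([R]\sqcap C)\ \sqcap\ {\succeq}(n-1)\,R.C\big).\tag{1}$$

This is the subtraction performed by the forming-state rule of [15]. Through (1), μALCQI is part of μRes, and a closed μALCQI concept holds at a state iff it holds at the head (Lemma 4.8).

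### 3.2 Illustrative Examples

**Example 3.1.** Take concept names A₁, A₂, A₃. Let Âᵢ say that Aᵢ holds and the other two fail, and let B say that all three fail. Put

$$E_i=\mu X.\big(\hat A_i\sqcup(B\sqcap\neg\#_3\top\sqcap\#_1X)\big),\qquad \mathsf{Ends}=\neg(E_1\sqcap E_2\sqcap E_3).$$

The concept Ends says that one cannot reach three different ends through elements of degree at most two. It is expressible in PDL with converse and unqualified number restrictions.

The obvious proof picks one of the two directions and shows by induction that walking in that direction reaches at most one end. This invariant is a property of links. In μRes it is available, because a link into an element of degree two has a single successor.

For j ≥ 1, define Endsⱼ in the same way from

$$E_i=\mu X.\big(\hat A_i\sqcup(B\sqcap\#_jX\sqcap\neg\#_{j+1}\neg X)\big).$$

**Example 3.2.** Consider a finite path with A true at exactly one end. The concept μX.(A ⊔ ⪰1 ⪰1 ⪰1 X) holds at ⟨x,ε,x⟩ iff the distance from x to that end is divisible by 3.

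### 3.3 The Orientation Rule

Let P₀, P₁, P₂ be concept names, with indices taken modulo 3. Let Or say that exactly one Pᵢ holds and that, for each i,

$$P_i\to\neg\#_1P_i\sqcap\neg\#_2P_{i-1}.$$

**(Ori)** From ∀\*Or → C infer C, provided that P₀, P₁, P₂ do not occur in C.

*Explanation.* Suppose that Or holds everywhere. An element of colour i has at most one link to colour i−1, and we call the head of that link its *parent*. Every link joins an element and its parent. The rule lets a proof assume such an orientation. The concepts

$$\mathsf{Ch}_n(C)=\bigsqcup_i P_i\sqcap\#_n(P_{i+1}\sqcap C),\qquad \mathsf{Par}(C)=\bigsqcup_i P_i\sqcap\#_1(P_{i-1}\sqcap C)$$

then say "at least n children are in C" and "there is a parent, and it is in C".

### 3.4 Properties of the Systems

**Theorem 3.3 (Incompleteness).** *Let j ≥ 1. Extend K(μALCQI) by all substitution instances of all valid concepts in which every restriction ≥n r⁻.C on an inverse role has n ≤ j. Then Endsⱼ is valid but not derivable. For j = 1 the same holds for Ends.*

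Already for j = 1, the added axioms include every validity without inverse roles and every validity without counting.

**Corollary 3.4.**

1. *No set of valid axioms with bounded numbers, and in particular no finite set, makes K(μALCQI) complete.*
2. *K(L) is incomplete when L is μALCFI extended by ≤2 R.⊤ or by ≤1 R.C.*
3. *Segerberg's system for PDL with converse, together with all instances of valid fixpoint-free concepts, is incomplete for PDL with converse and number restrictions.*

**Theorem 3.5 (Soundness and Completeness).** *The following systems are sound and complete for their languages:*

1. *K(μRes);*
2. *K(μALCQI) with the rule (Ori);*
3. *K(μALCFI).*

In the next theorem, closed concepts of μRes are read at the states ⟨x,ε,x⟩, as properties of elements. Interpolants are restricted in their concept names and may use all roles. Unravelling is defined in Section 4.2.

**Theorem 3.6 (Interpolation).** *The logic μALCQI lacks Craig interpolation, while μRes has uniform interpolation. Every extension of μALCQI that is invariant under unravelling and has Craig interpolation expresses all closed concepts of μRes.*

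## 4 Proofs

### 4.1 Incompleteness

**Lemma 4.1.** *The concepts Endsⱼ and Ends are valid.*

*Proof.* Consider Endsⱼ, and rank the elements of Eᵢ by the ordinal stage at which they enter the fixpoint. For y in Eᵢ ⊓ B, let Fᵢ(y) be the set of links from y to elements of Eᵢ of smaller rank. It has at least j members, and at most j links from y lie outside it. An element that belongs to two of the Eᵢ satisfies B.

Suppose that x belongs to all three. The sets F₁(x), F₂(x), F₃(x) are not pairwise disjoint, since otherwise 2j links would lie outside F₁(x). Say that e ∈ F₁(x) ∩ F₂(x) has head y. Then y belongs to E₁ and E₂, and ē lies in neither F₁(y) nor F₂(y). At most j−1 other links from y lie outside F₁(y), so F₂(y) meets F₁(y). Repeating this step gives an infinite descending sequence of ranks, which is impossible.

The sets Eᵢ of Ends are contained in those of Ends₁, so Ends is valid too. □

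A *spider* is a graph consisting of a centre o and two or three paths of length N starting at o. Their far ends are the *tips*. The *parity* of a point is that of its distance from o. A fixed role name r leads from each odd point to the adjacent even points. The name Aᵢ holds only at the i-th tip. All other names and all free variables are empty.

Fix j. We evaluate concepts on a spider with the following nonstandard clause.

> A point x satisfies ≥n R.U iff j times the number of its R-neighbours in U is at least n. The exception is x = o, R = r⁻ and n > j. In that case the condition is that n ≤ 2j and all neighbours of o are in U.

These operations are monotone, and μ denotes the least fixpoint. At any point other than a tip, and for the role along which it has neighbours, ≥n R therefore means:

- "some neighbour", if n ≤ j;
- "all neighbours", if j < n ≤ 2j;
- "false", if n > 2j.

The next lemma shows that no concept can detect the centre.

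**Lemma 4.2.** *For every concept C there is K such that, in every spider with N > K, the truth of C at points at distance at least K from all tips depends only on their parity.*

*Proof.* Put C in negation normal form and consider its evaluation game, a parity game between Eve and Adam [3]. Positions are pairs (x,E) of a point and a subconcept. A position is terminal, or its owner changes E while staying at x, or its owner moves to a neighbour of x. Away from the tips, the kind, owner and priority of a position, and the winner of a terminal position, depend only on E and the parity of x.

The *type* of x consists of its parity and the set of all E such that Eve wins (x,E). Let K exceed the number of possible types. A *barrier* is a point with exactly two neighbours, both of the same type.

*Each arm has a barrier at distance less than K from its tip.* Among the points at distances 1,…,K from the tip, two points a and b have the same type. Restrict the game to the segment between them. Make the positions at a and b terminal, and let them be won by their winners in the full game. A winning strategy stays in its player's winning region, so this changes no winners. The segment has even length, and its reflection is an automorphism of the restricted game. Hence its midpoint is a barrier.

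Choose one such barrier on each arm. Call a point *inner* if it lies in the component of o after these barriers are removed.

*All neighbours of an inner point have the same type.* Otherwise an inner point m has neighbours x and y such that Eve wins (x,E) and Adam wins (y,E), for some E. We construct two plays. Eve follows a winning strategy in the first, from (x,E), and Adam follows one in the second, from (y,E).

- A move that stays at the point is chosen by its owner's strategy and copied to the other play.
- If Eve moves from x to a neighbour x′ in the first play, let her move from y to m in the second.
- If Adam moves from y to a neighbour y′ in the second play, let him move from x to m in the first.

The two current positions always have the same subconcept and different winners. So after the second kind of move we have x′ ≠ m, and the current points are distinct neighbours of x. After the third kind they are distinct neighbours of y. In either case the midpoint of the pair has moved to an adjacent point. It cannot be a barrier, since its two neighbours have different types. Hence the midpoint stays inner, and neither play reaches a tip.

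The plays therefore have the same sequence of subconcepts and parities, and so the same winner. This is a contradiction.

Finally, the path between any two points at distance at least K from all tips consists of inner points. If the two points have equal parity, they have equal type. □

*Proof of Theorem 3.3.* Use spiders with three arms. Every point other than a tip enters Eᵢ as soon as one of its neighbours has entered. So o belongs to E₁, E₂ and E₃, and Endsⱼ fails for every N. For j = 1, so does Ends.

The unfolding axioms hold everywhere, and the rules preserve truth everywhere. A derivation is finite, so it suffices to show that each remaining axiom holds everywhere for all large N.

Let J be the ordinary interpretation obtained by replacing every point by j copies, with each r-edge joining all copies of its endpoints. On unions of these blocks of copies, the operations of J agree with those of the spider, apart from the exceptional clause at o. Let an axiom θ arise from a valid concept α by substitution. In J, assign to each substituted variable the union of the blocks at which its substitute holds in the spider.

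If the numbers on inverse roles in α are at most j, evaluating α never uses the exceptional clause. By induction on α, using approximants for fixpoints, its values in J and in the spider agree. So θ holds everywhere.

If α is fixpoint-free of modal depth k, the values agree at all points at distance greater than k from o, so θ holds there. Take K for θ from Lemma 4.2, and let N ≥ K+k+2. The points at distances k+1 and k+2 from o have both parities. By the lemma, θ holds at the points nearer to o as well. □

*Proof of Corollary 3.4.* Part 1 follows by taking j large. Part 2 follows from the witnesses Ends and Ends₁. For part 3, take j = 1. The modality ∃R has its ordinary meaning in a spider, so programs denote relations and the axioms and rules of PDL with converse hold. The fixpoint-free axioms are handled as above, through the usual translation of PDL into the μ-calculus, while Ends fails. □

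### 4.2 Unravelling and Soundness

A *plan* consists of one or two trees. Their letters include concept names, the letters [R], and letters $p_X,q_X$ for variables X. We require the following.

- Every node carries exactly one letter [R], and only a root may carry [ε].
- A single tree has [ε] at its root, and that root is its own *partner*.
- Two trees have [R] and [R⁻] at their roots, for some role R, and the roots are partners.
- A root carries $p_X$ iff its partner carries $q_X$.

A plan defines an interpretation on its nodes. Concept names are read from the labels. A node v carrying [R], for a role R, is an R-neighbour of its parent, or of its partner if v is a root. Let $s_v$ be this link into v, or ⟨v,ε,v⟩ if v carries [ε]. A variable X contains $s_v$ iff v carries $p_X$, contains $\bar s_v$ iff v carries $q_X$, and contains no other states. We have:

**(S1)** The successors of $s_v$ are the states $s_w$ for the children w of v.

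**(S2)** If w is a child of v, the successors of $\bar s_w$ are the states $s_{w'}$ for the other children w′ of v, together with $\bar s_v$ unless v carries [ε].

Conversely, take a state s of any interpretation with a valuation. Let t(s) be the tree of finite successor paths from s. A path ending in e carries the concept names and the letter [R] true at e. It carries $p_X$ if e ∈ X, and $q_X$ if ē ∈ X. The tree t(s), together with t(s̄) when s is a link, is a plan. Its interpretation is the *unravelling* at s.

Send each $s_v$ to the last state of the path v, and $\bar s_v$ to the reverse of that state. This map preserves atomic concepts and commutes with reversal. By (S1) and (S2), it maps successors bijectively onto successors. By induction, using approximants for μ, it preserves all concepts.

This proves that (Ori) is sound. A concept that fails at x also fails at the root of the unravelling at ⟨x,ε,x⟩. Colouring that tree by depth modulo 3 makes Or true everywhere.

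Call a concept of μRes *stratified* if no ↑ stands between a binder μX and an occurrence of X that it binds.

**Lemma 4.3.** *Every concept C of μRes is equivalent to a stratified concept with no new concept names or free variables. If C is closed, it is equivalent at ε-states to a closed ↑-free concept with no new concept names.*

*Proof.* In a plan, a set of states of the forms $s_v$ and $\bar s_v$ is coded by two sets of nodes. By (S1) and (S2), the truth of C at the state of the first root is therefore expressible in MSO over the plan.

An MSO sentence about two disjoint structures is equivalent to a Boolean combination of MSO sentences about each separately [17]. By Fact 2.3 and preservation under unravelling, C is thus equivalent to

$$([\varepsilon]\sqcap F)\ \sqcup\ \Big(\neg[\varepsilon]\sqcap\bigsqcup_i(F_i\sqcap{\uparrow}G_i)\Big),$$

where F, Fᵢ and Gᵢ are tree formulas with X and ↑X substituted for $p_X$ and $q_X$. This concept is stratified, and F is ↑-free when C is closed. □

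### 4.3 Completeness of the Residual Calculus

All three parts of Theorem 3.5 rest on the following statement.

**Theorem 4.4.** *Let ℬ be a μRes-algebra in which all ↑-free concepts have values. Then all concepts have values in ℬ, and all valid concepts have value 1.*

Fix such an algebra ℬ. Derivations of tree formulas are sound in it, so Fact 2.2 gives:

**(∗)** A tree formula that has a nonzero value in ℬ, under some assignment to its letters, holds at the root of some tree.

The *skeleton* $\alpha_C$ of a stratified concept C is the tree formula obtained by replacing every maximal subconcept ↑E by a letter $q_E$, and every remaining free variable X by $p_X$. Concept names and the constants [R] count as letters. The *depth* of C is its nesting depth of ↑. Induction on depth shows that stratified concepts have values in ℬ.

**Lemma 4.5.** *Valid stratified concepts have value 1 in ℬ.*

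*Proof.* Let D be stratified with ‖D‖ ≠ 0 under some valuation. We show that D is satisfiable.

*Local descriptions.* Let E range over D and all concepts such that ↑E is a subconcept of D. Let Σ consist of the free variables of D and the concepts whose skeletons lie in one of the sets $\Gamma(\alpha_E)$. This set is finite. By Fact 2.4, every C ∈ Σ is equivalent to a Boolean combination $\lambda_C$ of:

- concept names, constants [R] and free variables of D;
- concepts ↑E, where E ∈ Σ has smaller depth than C;
- concepts ⪰n C′, where C′ ∈ Σ has depth at most that of C.

By (∗), also $\|C\|=\|\lambda_C\|$ in ℬ.

We use as letters the concept names of D, the constants [R], and $p_C,q_C$ for C ∈ Σ. In ℬ, assign ‖C‖ to $p_C$ and ↑‖C‖ to $q_C$. Let Loc be a tree formula expressing the following conditions on a node v.

**(L1)** The node v carries exactly one letter [R], and no child carries [ε]. If v carries [ε], then $p_C$ and $q_C$ agree at v for all C.

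**(L2)** For each child w and each C ∈ Σ, the node w carries $q_C$ iff $\lambda_C$ is true under this reading:

| Constituent | Reading |
|---|---|
| A | v carries A |
| [R] | w carries [R⁻] |
| X | w carries $q_X$ |
| ↑E | w carries $p_E$ |
| ⪰n C′ | the number of children of v other than w that carry $p_{C'}$, plus one if v carries $q_{C'}$ but not [ε], is at least n |

These conditions depend only on the label of v and on how many children carry each label, counted up to a fixed bound. So Loc can be chosen fixpoint-free.

We claim that Loc has value 1. Take fresh variables $Z_C$ for C ∈ Σ. Obtain $\lambda'_C$ from $\lambda_C$ by writing $Z_X$, ${\uparrow}Z_E$ and ${\succeq}n\,Z_{C'}$ for X, ↑E and ⪰n C′. The fixpoint-free concept

$$\mathop{\sqcap}_{C\in\Sigma}\Box{\uparrow}(Z_C\leftrightarrow\lambda'_C)\ \to\ \mathsf{Loc}[Z_C/p_C,\ {\uparrow}Z_C/q_C]$$

is valid, because (L2) describes how $\lambda'_C$ is evaluated at the reverse of a successor, as in (S2). When each $Z_C$ is assigned ‖C‖, the premise has value 1. This proves the claim. Consequently

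$$\Psi=\Box^*\Big(\mathsf{Loc}\sqcap\mathop{\sqcap}_{C\in\Sigma}(p_C\leftrightarrow\alpha_C)\Big)$$

has value 1.

*The model.* Regard a label as the conjunction of its literals. The values of the labels partition 1. Choose a label κ containing $p_D$ with ‖κ‖ ≠ 0. By (∗), some tree t satisfies κ ⊓ Ψ at its root. If κ contains [ε], then t is a plan by (L1).

Otherwise choose a label κ′ such that ‖κ‖ meets ↑‖κ′‖. The valid fixpoint-free laws make ↑ a Boolean involution with ↑[R] = [R⁻]. Hence ‖κ′‖ ≠ 0, the label κ′ has the inverse role, and its letters $p_C,q_C$ are those of κ exchanged. By (∗), some tree t′ satisfies κ′ ⊓ Ψ at its root. Then t and t′ form a plan.

*Correctness of the labels.* In the interpretation of this plan, we show for all C ∈ Σ and all nodes v:

(a) $s_v$ satisfies C iff v carries $p_C$;

(b) $\bar s_v$ satisfies C iff v carries $q_C$.

Use induction on the depth of C. By (b) for smaller depths, the letters $q_E$ of $\alpha_C$ correctly describe ↑E at all states $s_v$. By (S1), $s_v$ satisfies C iff v satisfies $\alpha_C$. Now Ψ gives (a).

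Next prove (b), simultaneously for all concepts of the current depth, by induction on the distance of the node from its root. At a root it follows from (a) at the partner. At a child w of v, consider the successors of $\bar s_w$ listed in (S2). They are correctly labelled, by (a) and by (b) at v. So the reading in (L2) is the true value of $\lambda_C$ at $\bar s_w$. Since $\lambda_C$ is equivalent to C, (b) follows.

By (a), D holds at the state of the root of t. □

*Proof of Theorem 4.4.* By Lemma 4.5, equivalent stratified concepts have equal values. We show by induction that every concept has values, and that they equal those of its stratified equivalents. Only the case μX.C needs an argument.

By Lemma 4.3, take stratified equivalents C′ of C and M of μX.C, with X not free in M. By induction, C and C′ define the same operation Φ on ℬ. The concept C′[M/X] → M is valid and stratified, so ‖M‖ is a prefixed point of Φ.

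To see that it is the least, put

$$U(E)=\Box^*(E\sqcap{\uparrow}E)\ \sqcap\ {\uparrow}\Box^*(E\sqcap{\uparrow}E).$$

At a state s, this says that E holds at all states reachable from s or s̄ by successor steps, and at their reverses. That set is closed under successors and reversal, so concepts can be evaluated inside it. It follows that the stratified concept

$$U(C'\to X)\to(M\to X)$$

is valid. If Φ(b) ≤ b, its premise has value 1 when X is assigned b. Lemma 4.5 gives ‖M‖ ≤ b.

This completes the induction. A valid concept is equivalent to ⊤ and so has value 1. □

Applying Theorem 4.4 to the Lindenbaum algebra of K(μRes) proves Theorem 3.5(1).

### 4.4 Completeness in the Original Languages

Let L be μALCQI or μALCFI. We represent an L-algebra by sets of elements and then build an algebra of sets of states over it.

**Lemma 4.6.** *Every countable nontrivial L-algebra 𝒜 is isomorphic to an algebra of subsets of an interpretation, with the ordinary meaning of all constructors other than μ.*

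*Proof.* Take a variable Xₐ for each a ∈ 𝒜. Let Γ be the set of fixpoint-free concepts that have value 1 when each Xₐ is assigned a. This set is closed under ⊓ and under ∀R.

For a ≠ 0, the set Γ ∪ {Xₐ} is finitely satisfiable. Otherwise γ → ¬Xₐ would be valid for some γ ∈ Γ, giving a = 0. By first-order compactness, Γ ∪ {Xₐ} holds at some element of some interpretation. All of Γ holds throughout the component of that element.

Take the disjoint union of these components over all a ≠ 0, and map each b ∈ 𝒜 to the extension of $X_b$. The concepts in Γ make this map a homomorphism. It sends nonzero elements to nonempty sets, so it is injective. □

For a set U of elements, let hd U and tl U be the sets of states whose head, respectively tail, lies in U. For a set X of states, let int X be the set of all y such that X contains every state with head y. Thus hd U ⊆ X iff U ⊆ int X.

**Definition 4.7.** Let 𝒜 be an L-algebra of subsets of an interpretation. A *state algebra over 𝒜* is a Boolean algebra ℬ of sets of states such that:

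- ℬ contains every [R] and every hd U with U ∈ 𝒜;
- ℬ is closed under ↑ and all ⪰n;
- int X ∈ 𝒜 for all X ∈ ℬ;
- all ↑-free concepts have values in ℬ.

**Lemma 4.8.** *Suppose that all L-concepts have values in 𝒜, and that ℬ is a state algebra over 𝒜. Then $\|C\|_{\mathcal B}=\mathrm{hd}\,\|C\|_{\mathcal A}$ for every closed L-concept C. If C is valid, its value in 𝒜 is 1.*

*Proof.* The algebra ℬ is a μRes-algebra, since its operations are the ordinary ones. By Theorem 4.4, all concepts have values in it.

Prove the equation by induction on all L-concepts, composing valuations with hd. For restrictions use (1). For μ use Lemma 2.1 with c = hd and d = int.

Applied to the full powerset algebras, the equation shows that a valid closed L-concept is also valid in μRes. By Theorem 4.4 its value in ℬ is 1, and hence so is its value in 𝒜. □

*Proof of Theorem 3.5(2).* Let C be valid and closed, choose P₀, P₁, P₂ fresh, and put Θ = ∀\*Or. The system derives Θ → ∀R.Θ for every R. By the converse laws it also derives ¬Θ → ∀R.¬Θ. So its Lindenbaum algebra is the direct product of the parts below Θ and below ¬Θ, with all modalities acting componentwise. By induction on concepts, values exist in both factors and are computed componentwise.

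Let 𝒜 be the factor below Θ, represented as in Lemma 4.6. Then Or holds everywhere. It suffices to construct a state algebra over 𝒜: Lemma 4.8 then shows that Θ → C is derivable, and (Ori) gives C.

Let H = Par(⊤). For v ∈ H, let u(v) be the link from v to its parent and d(v) its reverse. Every link has exactly one of these forms. A set X of states is therefore determined by its three *traces*

$$X^d=\{v\in H: d(v)\in X\},\quad X^u=\{v\in H: u(v)\in X\},\quad X^\varepsilon=\{v:\langle v,\varepsilon,v\rangle\in X\}.$$

Let ℬ consist of the sets whose traces lie in 𝒜. It is a Boolean algebra, and ↑ exchanges the first two traces. The traces of hd U are U ∩ H, Par(U) and U. For a role R, the u-trace of [R] is ⊔ᵢ(Pᵢ ⊓ ∃R.Pᵢ₋₁), and its d-trace is the same with R⁻. Also [ε] ∈ ℬ. Finally,

$$\begin{aligned}
\mathrm{int}\,X&=X^\varepsilon\cap(X^d\cup\neg H)\cap\neg\mathsf{Ch}_1(\neg X^u),\\
({\succeq}nX)^d&=H\cap\mathsf{Ch}_n(X^d),\\
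({\succeq}nX)^\varepsilon&=\mathsf{Ch}_n(X^d)\cup\big(\mathsf{Ch}_{n-1}(X^d)\cap X^u\big),\\
({\succeq}nX)^u&=\big(X^d\cap\mathsf{Par}(({\succeq}(n{+}1)X)^\varepsilon)\big)\cup\big(\neg X^d\cap\mathsf{Par}(({\succeq}nX)^\varepsilon)\big).
\end{aligned}$$

It remains to show that every ↑-free concept E has values. We prove this by induction, together with the following claim. The traces of the value are given by μALCQI concepts $E^d,E^u,E^\varepsilon$ in the traces of the variables, such that:

- $E^d$ and $E^u$ have H as a conjunct;
- $E^d$ uses only d-traces, with the polarities the variables have in E;
- $E^u$ and $E^\varepsilon$ use u-traces and ε-traces with those polarities, and d-traces arbitrarily.

Atomic concepts and Boolean connectives are immediate, and the displayed equations handle ⪰n.

For μX.E, let Φ be the monotone operation of E on ℬ. Let a be the least prefixed point of $E^d$ in $X^d$. With $X^d$ fixed to a, let (b,e) be the least simultaneous prefixed point of $(E^u,E^\varepsilon)$. By Bekić's principle, a, b and e are given by concepts of the required form. The set with traces (a,b,e) is a prefixed point of Φ.

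Let Y be any prefixed point of Φ. Then $a\subseteq Y^d$. So the set Y′ with traces $(a,Y^u,Y^\varepsilon)$ is contained in Y, and Φ(Y′) ⊆ Φ(Y) ⊆ Y. This gives $b\subseteq Y^u$ and $e\subseteq Y^\varepsilon$. Hence (a,b,e) describes the least prefixed point. □

*Proof of Theorem 3.5(3).* Represent the Lindenbaum algebra 𝒜 of K(μALCFI) on an interpretation I by Lemma 4.6.

First we multiply neighbours wherever functionality allows it. Take as new elements all sequences

$$x_0\,(R_1,k_1,x_1)\cdots(R_l,k_l,x_l),\qquad (x_{i-1},x_i)\in R_i^I,\quad k_i\in\mathbb N,$$

subject to one condition: if xᵢ₋₁ has only one Rᵢ-neighbour, then kᵢ = 0, and either i = 1 or Rᵢ ≠ Rᵢ₋₁⁻. An extension of a sequence by (R,k,x) is an R-neighbour of that sequence.

Taking the last element is a surjective two-way bisimulation onto I, and it preserves and reflects ≥2 R.⊤. Pull 𝒜 back along it. In the new representation:

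**(†)** If y has at least two R-neighbours, then for each of them, y has infinitely many R-neighbours that belong to exactly the same members of 𝒜.

Let ℬ consist of the finite unions of *rectangles* [R] ∩ tl V ∩ hd V′, with V, V′ ∈ 𝒜. It is a Boolean algebra closed under ↑. The heads of the states in a rectangle form the set V′ ∩ ∃R⁻.V, or V ∩ V′ if R = ε. Taking complements shows that int maps ℬ into 𝒜.

For a role R, let $\mathrm{ex}_R X$ be the set of tails of the R-links in X. This operation preserves unions, and on a rectangle of R-links it gives V ∩ ∃R.V′. For X ∈ ℬ we have

$${\succeq}nX=\bigcup_R\mathrm{hd}(\mathrm{ex}_RX\cap{\geq}2\,R.\top)\ \cup\ \bigcup_{|Q|=n}\ \bigcap_{R\in Q}\big(\mathrm{hd}(\mathrm{ex}_RX)\setminus[R^-]\big),\tag{2}$$

where Q ranges over sets of roles. Indeed, by (†), a role with two or more neighbours contributes either no successors in X or infinitely many. A role R with one neighbour contributes a successor in X iff its link lies in X and the current state is not an R⁻-link. Thus ℬ is closed under ⪰n.

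Let Π be a finite partition of the states into members of ℬ that refines the partition into the sets [R]. Define

$$c_\Pi:\mathcal A^\Pi\to\mathcal B,\qquad c_\Pi(U)=\bigcup_{\pi\in\Pi}(\pi\cap\mathrm{hd}\,U_\pi).$$

This is a Boolean homomorphism. It satisfies the hypothesis of Lemma 2.1 with $d(X)_\pi=\mathrm{int}(X\cup\neg\pi)$. Any finitely many members of ℬ lie in the image of $c_\Pi$ for a suitable Π.

We show by induction that every ↑-free concept E has values and satisfies the following claim, for every such Π. On arguments of the form $c_\Pi(U)$, the value of E is $c_\Pi(E^\Pi(U))$. Here $E^\Pi$ is a tuple of μALCFI concepts, with parameters from 𝒜, in which the variables keep their polarities.

Atomic concepts and Boolean connectives are immediate. For ⪰n, use (2) and the fact that $\mathrm{ex}_R\,c_\Pi(U)$ is a finite union of sets $V\cap\exists R.(V'\cap U_\pi)$.

For μX.E, fix arguments in the image of $c_\Pi$. By Bekić's principle, $E^\Pi$ has a least prefixed point in the coordinates of X, given by concepts of the required form. By Lemma 2.1, its image under $c_\Pi$ is the least prefixed point of E in all of ℬ. Every valuation of the free variables is covered by some Π, so μX.E has values.

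Hence ℬ is a state algebra over 𝒜, and Lemma 4.8 gives completeness. □

### 4.5 Interpolation

*Proof of Theorem 3.6.* Let D be a closed concept of μRes, and let F be its ↑-free equivalent from Lemma 4.3. Then D holds at x iff F holds at the root of t(⟨x,ε,x⟩).

For fresh names P = (P₀,P₁,P₂), put Root(P) = ∀\*Or ⊓ ¬Par(⊤). If x satisfies this concept, then t(⟨x,ε,x⟩) is the unfolding of the child relation from x. Obtain a μALCQI concept $F^P$ from F by replacing ⪰n by Chₙ, [ε] by ¬Par(⊤), and [R] by ⊔ᵢ(Pᵢ ⊓ ∃R⁻.Pᵢ₋₁). Under Root(P), the concepts D and $F^P$ agree. So, for a second fresh triple P′, the implication

$$\mathsf{Root}(P)\sqcap F^P\ \to\ \big(\mathsf{Root}(P')\to F^{P'}\big)$$

is valid. Every unravelling can be coloured so that both Root concepts hold at its root. Hence any interpolant agrees with D at such roots. If it is invariant under unravelling, it is equivalent to D. This proves the last assertion.

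Now let D be the concept of Example 3.2, with A = A₁. A spider with two arms and j = 1 has the ordinary semantics. By Lemma 4.2, no μALCQI concept is equivalent to D. So μALCQI lacks Craig interpolation.

Finally, let D be any closed concept of μRes, with F as above, and let A be a concept name. By Fact 2.3, there is a tree formula F′ without A that holds in a tree iff A can be relabelled so that F holds. Clearly D implies F′. Suppose that D implies a closed concept E without A, and that F′ holds at x. Relabelling A in the unravelling makes D, and hence E, true at the root. Since E does not mention A, it holds at x. Thus F′ is a uniform interpolant, and several names can be removed one after another. □

## 5 Concluding Remarks

Induction over elements is incomplete for counting with inverse roles, because no concept can record a direction along a long path. Induction over the states of Section 3.1 is complete. The residual restrictions that Nguyen introduced for caching therefore have a logical role, and by Theorem 3.6 their expressive power is exactly what interpolation requires.

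Theorem 3.3 rules out sets of axioms with bounded numbers. It does not rule out a finite list of schemes whose numerical parameters range over all natural numbers, and we do not know whether such a list can replace (Ori). Theorem 3.5 derives every validity of PDL with converse and counting, but the derivations may use fixpoints outside PDL. Whether (Ori) completes Segerberg's system within PDL is left open, as is the extension to role hierarchies and transitive roles.
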